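# One Error at an Unknown Date Can Discredit a Strategic Expert

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who does not know the data-generating process may still know a great deal, and a tester need not know what he knows. We ask how little ignorance is enough for an empirical test to discredit him.

We show that, with binary outcomes and unbounded data, one error at an unknown date is enough. For any $\varepsilon>0$, a single test accepts every data-generating process with probability $1-\varepsilon$ and has the following property. However the expert randomizes, *every* path can be changed in exactly one period so that he is rejected, in finite time, with probability as close to one as desired. Hence, an expert who privately knows the entire future up to one error cannot guarantee himself any positive probability of passing.

For any finite set of outcomes, we determine exactly which time-invariant rules for replacing one outcome allow a Borel test to discredit all such experts. The only obstacle is an outcome that has just one possible replacement, which is itself free of error. In that case, every Borel test that accepts the data-generating process can be manipulated by some expert.

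## 1. Introduction

Those who claim to understand a stochastic process are seldom entirely ignorant of it. A forecaster may have a good approximation, or accurate information about most periods, and still be unable to deliver the theory that he claims to have. His partial knowledge is usually private. A client who wants to check the claim must therefore choose a test without knowing which doubts the forecaster is trying to conceal.

Suppose that an outcome, 0 or 1, is observed in each period. At the outset, an expert named Bob announces a theory, that is, a probability measure $P$ on infinite sequences of outcomes. A tester named Alice accepts the theory on a set $A_P$ of sequences. To protect an expert who reports the truth, she requires that

$$P(A_P)\geq 1-\varepsilon \quad\text{for every } P. \tag{1.1}$$

Many tests that satisfy (1.1) can be manipulated: by selecting his theory at random, a completely ignorant Bob is likely to pass on every sequence (Foster and Vohra (1998), Sandroni (2003), Shmaya (2008)). Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct tests that cannot be manipulated. Each randomization then has a nonempty *revelation set*, made up of the sequences on which Bob is likely to fail.

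Olszewski and Sandroni (2008) show two limits that apply to all tests. First, Bob can postpone rejection beyond any given period. Second, for any given probability measure $Q$, he can make the $Q$-probability of his revelation set as small as he likes. These results leave open the possibility that revelation sets are remote from anything that a reasonably well-informed expert considers possible. If so, nonmanipulable tests would deter only experts who know next to nothing.

We show that revelation sets can be made as close as possible to every sequence. We construct a test satisfying (1.1), for any given $\varepsilon>0$, such that every sequence differs in exactly one period from a member of each revelation set. So, suppose that Bob has secretly obtained a list of all future outcomes, and knows only that one entry, somewhere, is wrong. He may use the list in any way to produce his theory. Alice knows nothing about the list. Nevertheless, for some location of the wrong entry, Bob is nearly certain to be rejected. Similarly, the protection that he enjoys under any measure $Q$ disappears once a single outcome drawn from $Q$ can be reversed at a date that depends on the data.

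We then ask which other doubts have this effect. If the list differs from the data by a pattern of reversals from a known set, one test discredits the holder of every list if and only if that set is infinite.

It is tempting to conclude that infinitely many possible errors always suffice. This is false. Suppose that a listed 1 may turn out to be a 0, but a listed 0 is always right. We show that every Borel test satisfying (1.1) can be manipulated by the holder of some list with infinitely many 1s. This remains true if the number of errors among the first $n$ listed 1s may grow at any given sublinear rate.

Finally, we allow any finite set of outcomes and any time-invariant rule that specifies which outcome can replace which. The obstacle just described turns out to be the only one. For example, one-way errors become testable as soon as the doubtful outcome has two possible replacements.

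Section 2 gives the definitions. Section 3 presents the test. Section 4 examines other forms of partial knowledge, and section 5 concludes. The proofs are collected in section 6.

## 2. Basic concepts

Let $O$ be a finite set of outcomes and $N=\{1,2,\ldots\}$ the set of periods. Let $\Omega=O^\infty$ be the set of *paths*, with the product topology. The history formed by the first $m$ outcomes of a path $s$ is $s\mid m$. A *theory* is an element of $\Delta(\Omega)$, the set of Borel probability measures on $\Omega$ with the weak\*-topology.

**Definition 1.** *A test is a Borel function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$. The acceptance set of $P$ is $A_P=\{s:T(s,P)=1\}$, and its complement is the rejection set. The test accepts any data-generating process with probability $1-\varepsilon$ if (1.1) holds.*

Thus all tests in this paper are jointly measurable in the path and the theory. This strengthens our existence results, and it is an assumption in our impossibility results.

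**Definition 2.** *A test rejects $P$ on a finite history if it rejects $P$ on all paths that extend that history. A rejection test is a test whose rejection sets are open, so that every rejection occurs on a finite history.*

Bob knows the test. Before seeing any data, he draws his theory from a Borel probability measure $\zeta$ on $\Delta(\Omega)$, called a *random generator of theories*.

**Definition 3.** *Given $\zeta$ and $\eta>0$, the revelation set is*

$$R^\eta_\zeta=\{s\in\Omega:\ \zeta\{P:T(s,P)=0\}\geq 1-\eta\}.$$

A partially informed Bob knows only that the path belongs to a nonempty set $K\subseteq\Omega$. His generator may depend on $K$.

**Definition 4.** *Bob's guarantee on $K$ is*

$$V(T,K)=\sup_\zeta\ \inf_{s\in K}\ \zeta\{P:T(s,P)=1\}.$$

*The test $T$ discredits Bob on $K$ if $V(T,K)=0$.*

The guarantee has the usual contractual meaning. Suppose that Bob receives utility $u>0$ for delivering a theory and loses $d>u$ if it is rejected, where $\varepsilon d<u$. If he knows the process, he accepts the contract. If he knows only $K$ and evaluates contracts by their worst case, he declines whenever $V(T,K)=0$.

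Two observations limit what Alice can hope for.

- If $K$ is finite, (1.1) implies $V(T,K)\geq1-\varepsilon$. Indeed, Bob can answer any distribution on $K$ by announcing it. There are finitely many sets $A_P\cap K$, so the minmax theorem for finite games applies.
- If $K$ is countable and $\varepsilon=0$, then $V(T,K)=1$. Bob announces a theory with an atom at each path in $K$.

The smallest sets on which Bob could be discredited are therefore countably infinite, and for them Alice must tolerate some $\varepsilon>0$.

## 3. Possibility result

Let $O=\{0,1\}$. Given a path $x$, let $x^t$ be the path obtained by reversing the outcome of period $t$.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. There is a rejection test $T$ that accepts any data-generating process with probability $1-\varepsilon$ and has the following property. For every random generator of theories $\zeta$ and every $\eta>0$, there is $m\in N$ such that, for every path $x$, some $t\leq m$ satisfies*

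$$\zeta\{P:\ T\text{ rejects }P\text{ on }x^t\mid m\}\geq1-\eta.$$

*In particular, $T$ discredits Bob on $\{x^t:t\in N\}$ for every $x\in\Omega$.*

The test depends on $\varepsilon$ alone. It excludes no theory in advance, and there are no exceptional lists $x$. The horizon $m$ does depend on $\zeta$, as it must by the delay result of Olszewski and Sandroni (2008).

The same test applies when Bob's knowledge is probabilistic.

**Corollary 1.** *The test constructed for proposition 1 has the following property. For every $Q\in\Delta(\Omega)$ there are processes $Q_1,Q_2,\ldots$, each obtained by drawing a path from $Q$ and reversing exactly one outcome at a random date that may depend on the path, such that*

$$\lim_{k\to\infty}Q_k(R^\eta_\zeta)=1\quad\text{for every }\zeta\text{ and every }\eta>0.$$

*The convergence is uniform in $Q$.*

The processes $Q_k$ do not depend on Bob's strategy. They agree with $Q$ on every tail event, including all statements about limiting frequencies. The dependence of the date on the path cannot be dropped, since reversing a fair coin toss at an independently chosen date leaves the process unchanged.

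### 3.1. Comparison with the literature

Dekel and Feinberg (2006), assuming the continuum hypothesis, obtain uncountable revelation sets. Olszewski and Sandroni (2009) obtain revelation sets whose complements are of the first category. Neither property ensures that a revelation set meets a given countable set. Proposition 3 and remark 1 of Olszewski and Sandroni (2008) show that Bob can protect himself against any finite family of measures. Corollary 1 shows that one test defeats him along a sequence of one-outcome perturbations of every measure.

Another line of work restricts the set of possible processes (Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), Sandroni and Shmaya (2014), Pomatto (2021)). There, Alice knows the restriction and designs her test for it. Our problem would be easy if she knew $x$: she would reject $P$ on all $x^t$ with $t$ beyond a suitable date. The difficulty is to treat all $x$ at once.

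The argument of Olszewski and Sandroni (2009) cannot do so. It fixes countably many decreasing sequences of Borel events, each with empty intersection, and uses the fact that late members of each sequence have small probability. By theorem 2.1 of Hou (2022), for all $x$ outside a first-category set, each of these sequences eventually misses all the paths $x^t$.

Our construction borrows two combinatorial ideas. The checksums below are those of Hamming (1950). The device of letting later coordinates single out one past is modeled on the graph $G_0$ of Kechris, Solecki and Todorcevic (1999), whose colorings behave differently under measure and under category (see Miller (2008)).

### 3.2. Sketch of the proof of proposition 1

Alice divides time into blocks of rapidly growing length and computes a checksum for each block. One reversal within a block can give its checksum any value. She reads the $k$th checksum as a coded statement about the preceding checksums, and calls a path *marked at $k$* if the statement is correct. Every statement has at least $k$ codes. So, any path can be turned into $k$ different marked paths by single reversals in block $k$.

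Alice cannot simply reject the marked paths, because the true process may produce nothing else. Instead, she asks how well the first $k$ checksums can be guessed from the *later* ones, according to Bob's theory. Let $\beta_k$ be the best probability of guessing all of them correctly. Consider the event that the path is marked at $k$ and the best guess gets the $k$th checksum wrong. On this event, learning the $k$th checksum turns a failure into a success. The probability of the event is therefore at most $\beta_{k-1}-\beta_k$, and these numbers have a finite sum.

Alice can thus afford to reject the theory on these events for all large $k$. The $k$ marked paths have the same later checksums, and hence lead to the same guess. At most one of them survives.

## 4. Other forms of partial knowledge

In section 4.1, errors may affect many periods. In section 4.2, they have a known direction. Section 4.3 characterizes the single errors that can be used to discredit Bob.

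### 4.1. Arbitrary error patterns

Let $O=\{0,1\}$, and add paths coordinatewise modulo 2. Fix a nonempty set $S\subseteq\Omega$ of error patterns, known to Alice. Bob privately knows $x$, and knows that the path lies in $x+S$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. There is a rejection test that accepts any data-generating process with probability $1-\varepsilon$ and discredits Bob on $x+S$ for every $x$ if and only if $S$ is infinite.*

For example, the error in proposition 1 may be confined to any given infinite set of dates, however sparse. Komjáth (1983) constructs subsets of an interval that have nearly full Lebesgue measure and contain no translate of a given convergent sequence of distinct points. That result is the analogue of proposition 2 for one theory. Here all theories, and all randomizations over them, must be handled together.

### 4.2. One-way errors

Let $a$ and $b$ be distinct outcomes in $O$. Bob has a list $\tau=(\tau_1<\tau_2<\cdots)$ of dates. He knows that $b$ occurs at all other dates. He also knows that $a$ occurs at the listed dates, apart from a few cancellations.

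For $E\subseteq N$, let $s_E$ be the path with $a$ at the dates $\tau_i$, $i\notin E$, and $b$ elsewhere. Given $g:N\to[0,\infty)$, let

$$K(\tau,g)=\{s_E:\ |E\cap\{1,\ldots,n\}|\leq g(n)\text{ for all }n\}.$$

**Proposition 3.** *Fix $\varepsilon\in[0,1)$, $\delta>0$, and $g$ with $g(n)/n\to0$. Let $T$ be any (Borel) test that accepts any data-generating process with probability $1-\varepsilon$. Then there is an infinite list $\tau$ such that*

$$V(T,K(\tau,g))\geq1-\varepsilon-\delta.$$

Here Bob avoids rejection forever. If $g\geq1$, the set $K(\tau,g)$ is infinite, and Alice could discredit him if she knew $\tau$. No single test does so for all lists.

#### 4.2.1. Intuition of proposition 3

Bob pads his list with randomly placed dummy dates, at which he knows that $b$ will occur. He announces a theory under which the outcomes at the dates of the padded list are random. A cancellation then looks like one more dummy date.

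Alice might try to recognize the genuine dates by their calendar positions. A Ramsey theorem for Borel sets supplies an infinite set of dates that her test treats almost identically. She might instead look for the longer gap left by a cancellation. The finite Ramsey theorem supplies a way of padding under which cancellations barely affect the distribution of the gaps.

### 4.3. A characterization

An *error rule* $H$ assigns to each $a\in O$ a set $H(a)\subseteq O\setminus\{a\}$ of outcomes that can replace $a$. Let $K_H(x)$ be the set of paths obtained from $x$ by replacing exactly one outcome $x_t$ with an element of $H(x_t)$.

**Definition 5.** *An error rule $H$ has a dead end if there are outcomes $a,b$ such that $H(a)=\{b\}$ and $H(b)=\emptyset$.*

**Proposition 4.** *Fix a finite set $O$, an error rule $H$, and $\varepsilon\in(0,1)$.*

*1) If $H$ has no dead end, there is a rejection test that accepts any data-generating process with probability $1-\varepsilon$ and discredits Bob on every infinite set of the form $K_H(x)$.*

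*2) If $H$ has a dead end, then for every (Borel) test $T$ that accepts any data-generating process with probability $1-\varepsilon$, and every $\delta>0$, there is $x$ such that $K_H(x)$ is infinite and $V(T,K_H(x))\geq1-\varepsilon-\delta$.*

There is no intermediate case. Either Alice holds all these experts to a guarantee of zero, or some of them come arbitrarily close to the guarantee that she promises to a true expert.

Errors need not be reversible for part 1 to apply. Suppose that Bob knows the dates at which an event is due, and that one occurrence will be canceled. If a cancellation always produces the same error-free outcome, no test discredits every such expert. If it can produce either of two error-free outcomes, one test discredits them all.

## 5. Conclusion

With unbounded data, a test that is likely to accept the truth can deter experts who know almost everything. If an expert guards against the worst case, the possibility of one reversed outcome at an unknown date is enough, and the tester needs no access to his information. Revelation sets can be made unlikely under any given measure, but they can also be forced to lie within one outcome of every path.

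The nature of the expert's doubt matters more than its amount. One error of unknown direction can be used against every expert. Infinitely many cancellations, occurring at a given sublinear rate, can be concealed from any Borel test by an expert with a suitable list.

## 6. Proofs

We use the minmax theorem, the finite Ramsey theorem, and the following three results.

**Measurability** (Kechris (1995), theorem 17.25). If $B\subseteq\Omega\times\Delta(\Omega)$ is Borel, with sections $B_P$, then $P\mapsto P(B_P)$ is Borel.

**Local lemma** (Erdős and Lovász (1975)). Consider finitely many events, each of probability at most $p$ and each independent of the collection of all but at most $d\geq1$ of the others. If $4pd\leq1$, then with positive probability none occurs.

**Galvin–Prikry theorem** (Galvin and Prikry (1973)). Identify subsets of $N$ with elements of $\{0,1\}^\infty$. Let $f$ be a Borel function from the infinite subsets of $N$ to a finite set. Every infinite $M\subseteq N$ has an infinite subset $M'$ such that $f$ is constant on the infinite subsets of $M'$.

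Enlarging rejection sets cannot increase Bob's guarantee. The first lemma is a measurable version of a standard regularity argument (compare proposition 1 of Olszewski and Sandroni (2009)).

**Lemma 1.** *For every test $T$ and $\delta>0$, there is a rejection test with acceptance sets $A'_P\subseteq A_P$ such that $P(A_P\setminus A'_P)\leq\delta$ for all $P$.*

**Proof:** Consider the Borel sets $B\subseteq\Omega\times\Delta(\Omega)$ such that, for every $\delta>0$, some Borel $U\supseteq B$ has open sections and satisfies $P(U_P\setminus B_P)\leq\delta$ for all $P$. This class contains the Borel sets whose sections are both open and closed. These form an algebra that generates all Borel sets.

The class is closed under countable unions, by using the tolerances $\delta2^{-n}$. Suppose that sets $B^n$ in the class decrease to $B$. Take covers $U^n$ with tolerance $\delta/2$, and let $n(P)$ be the least $n$ with $P(B^n_P\setminus B_P)\leq\delta/2$. This function is Borel, and the sections $U_P=U^{n(P)}_P$ define a suitable cover of $B$.

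By the monotone class theorem, the class contains all Borel sets. Apply this to $\{(s,P):T(s,P)=0\}$. ■

Let $Y_1,Y_2,\ldots$ be finite sets such that

$$|Y_k|\geq k\,|Y_1|\cdots|Y_{k-1}|\quad\text{for all }k. \tag{6.1}$$

Let $Y=\prod_kY_k$. We write $y_{<k}$, $y_{\leq k}$ and $y_{>k}$ for the corresponding parts of $y\in Y$. A *$k$-line* is the set of all points that agree with a given point outside coordinate $k$.

Fix maps $u_k:Y_k\to Y_1\times\cdots\times Y_{k-1}$ that take each value at least $k$ times, and let

$$D_k=\{y\in Y:\ y_{<k}=u_k(y_k)\}.$$

Every $k$-line contains at least $k$ points of $D_k$.

**Lemma 2.** *Let $\varphi:\Omega\to Y$ be Borel and $\varepsilon>0$. There are a test $T$ satisfying (1.1) and a Borel function $\kappa:\Delta(\Omega)\to N$ such that, for $k\geq\kappa(P)$, every $k$-line contains at most one point of $D_k\cap\varphi(A_P)$. This test discredits Bob on every set $K$ such that $\varphi(K)$ contains a $k$-line for infinitely many $k$.*

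**Proof:** For $k\geq0$, a *$k$-guess* is a function $h$ that maps $y_{>k}$ to an element of $Y_1\times\cdots\times Y_k$ and depends on finitely many coordinates. There are countably many $k$-guesses; fix an enumeration of them. Let

$$W(h)=\{y:\ y_{\leq k}=h(y_{>k})\}.$$

Let $\hat P$ be the image of $P$ under $\varphi$, and let $\beta_k(P)$ be the supremum of $\hat P(W(h))$ over all $k$-guesses. In particular, $\beta_0(P)=1$.

For $k\geq1$, let $h_k^P$ be the first $k$-guess with $\hat P(W(h_k^P))>\beta_k(P)-2^{-k}$, and let $j_k^P$ be its $k$th component. Define

$$B_k(P)=\{y\in D_k:\ y_k\neq j_k^P(y_{>k})\}.$$

Consider the following $(k-1)$-guess $h'$. If $y_k=j^P_k(y_{>k})$, it returns the first $k-1$ components of $h_k^P(y_{>k})$. Otherwise, it returns $u_k(y_k)$. Then $W(h')$ is the disjoint union of $W(h_k^P)$ and $B_k(P)$. Since $\hat P(W(h'))\leq\beta_{k-1}(P)$,

$$\hat P(B_k(P))\leq\beta_{k-1}(P)-\beta_k(P)+2^{-k}. \tag{6.2}$$

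Hence $\sum_k\hat P(B_k(P))\leq2$. Let $\kappa(P)$ be the least $n$ with $\sum_{k\geq n}\hat P(B_k(P))\leq\varepsilon$, and set

$$T(s,P)=0\quad\text{if and only if}\quad\varphi(s)\in\bigcup_{k\geq\kappa(P)}B_k(P). \tag{6.3}$$

The functions $\beta_k$, the index of $h_k^P$, and $\kappa$ are Borel in $P$. So $T$ is a test, and it satisfies (1.1).

On a $k$-line, $j_k^P(y_{>k})$ is constant. Thus at most one point of $D_k$ on the line lies outside $B_k(P)$. This proves the first assertion.

Now let $s^{(1)},\ldots,s^{(k)}$ be paths whose images are distinct points of $D_k$ on one $k$-line. A theory with $\kappa(P)\leq k$ is accepted on at most one of them. Therefore, for every $\zeta$,

$$\frac1k\sum_{i=1}^k\zeta\{P:T(s^{(i)},P)=1\}\leq\frac1k+\zeta\{P:\kappa(P)>k\}. \tag{6.4}$$

The right-hand side tends to zero, which proves the second assertion. ■

Let $\mathbb Z_q$ be the integers modulo $q$, and let $e_t$ be the sequence with 1 in position $t$ and 0 elsewhere. A *contraction* of a finite or infinite binary sequence $z$ is a sequence

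$$(z_1,\ldots,z_{i-1},c,z_{i+2},z_{i+3},\ldots),\qquad c\in\{0,1\}.$$

That is, two adjacent entries are replaced by one arbitrary entry.

**Lemma 3.** *1) For every $q\geq2$, there are sets $Y_k$ satisfying (6.1), consecutive finite intervals $I_k$ that partition $N$, and a map $\sigma:\mathbb Z_q^\infty\to Y$ with the following properties. The $k$th coordinate of $\sigma$ depends only on the entries in $I_k$. For all $z$ and $k$, the map $t\mapsto\sigma(z+e_t)$ is a bijection from $I_k$ onto a $k$-line.*

*2) For any sets $Y_k$ satisfying (6.1), there is a continuous map $\sigma':\{0,1\}^\infty\to Y$ such that, for all $z$ and $k$, the images of the contractions of $z$ include a $k$-line.*

**Proof:** For part 1, let $Y_k=\mathbb Z_q^{r_k}$, with $r_k$ growing fast enough for (6.1). Let $I_k$ have $|Y_k|$ elements, and label them by a bijection $\lambda_k:I_k\to Y_k$. Put

$$\sigma_k(z)=\sum_{t\in I_k}z_t\lambda_k(t).$$

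Adding $e_t$, for $t\in I_k$, adds $\lambda_k(t)$ to the $k$th coordinate and leaves the other coordinates unchanged.

For part 2, fix $k$. Given $w\in\{0,1\}^{n+1}$, let $C(w)\subseteq\{0,1\}^n$ be its set of contractions. It has at most $2n$ elements. It has at least $n$, because the contraction at $i$ with $c\neq w_i$ first differs from $w$ in position $i$. Each word of length $n$ belongs to $C(w)$ for at most $4n$ words $w$.

Color the words of length $n$ independently and uniformly with the elements of $Y_k$. The event that $C(w)$ misses some color has probability at most $|Y_k|(1-1/|Y_k|)^n$. It is independent of the collection of all but at most $8n^2$ of the other such events. By the local lemma, for some large $n=n_k$ there is a coloring under which every $C(w)$ contains all colors.

Divide $N$ into consecutive intervals of lengths $n_1,n_2,\ldots$, and let $\sigma'_k(z)$ be the color of the word that $z$ displays in the $k$th interval. Consider the contractions of $z$ at positions in that interval. They agree with one another in all other intervals. In the $k$th interval they display all words in $C(w)$, where $w$ consists of the entries of $z$ in that interval and the next entry. Their images therefore form a $k$-line. ■

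**Proof of proposition 1:** Let $\varphi=\sigma$ be given by part 1 of lemma 3 with $q=2$, and let $T$ be the test (6.3). Each set $\varphi^{-1}(B_k(P))$ depends on finitely many outcomes, so $T$ is a rejection test.

Given $x$, let $F_k(x)$ consist of the first $k$ dates $t\in I_k$ such that $\varphi(x^t)\in D_k$. This set depends only on the outcomes of $x$ in $I_1,\ldots,I_k$. For every $P$, at least $k-1$ of the paths $x^t$, $t\in F_k(x)$, belong to $\varphi^{-1}(B_k(P))$.

Fix $\zeta$ and $\eta\in(0,1)$. Choose $k$ such that $1/k\leq\eta/3$ and $\zeta\{P:\kappa(P)>k\}\leq\eta/3$. Next, choose $m\geq\max I_k$ such that, with $\zeta$-probability at least $1-\eta/3$, the set $\varphi^{-1}(B_k(P))$ depends only on the first $m$ outcomes. Neither choice involves $x$.

With $\zeta$-probability at least $1-2\eta/3$, the theory is rejected on at least $k-1$ of the histories $x^t\mid m$, $t\in F_k(x)$. On one of these histories, the probability of rejection is thus at least $(1-1/k)(1-2\eta/3)\geq1-\eta$. ■

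**Proof of corollary 1:** Draw $x$ from $Q$, draw $t$ uniformly from $F_k(x)$, and let $Q_k$ be the distribution of $x^t$. Outside $R^\eta_\zeta$, Bob passes with probability greater than $\eta$. By (6.4) and Markov's inequality,

$$1-Q_k(R_\zeta^\eta)\leq\frac1\eta\left(\frac1k+\zeta\{P:\kappa(P)>k\}\right).$$

The bound tends to zero and does not depend on $Q$. ■

**Proof of proposition 2:** Necessity follows from the first observation in section 2.

Suppose that $S$ is infinite, and let $v$ be an accumulation point of $S$. Choose $v_n\in S\setminus\{v\}$ so that the first period $t_n$ in which $v_n$ differs from $v$ is strictly increasing in $n$. Let $w_n=v_n+v$. Writing $s(t)$ for the $t$th outcome of $s$, define a continuous linear map $\psi:\mathbb Z_2^\infty\to\mathbb Z_2^\infty$ recursively by

$$\psi_n(s)=s(t_n)-\sum_{i<n}\psi_i(s)\,w_i(t_n).$$

Since $w_m(t_n)=0$ for $n<m$ and $w_m(t_m)=1$, induction on $n$ gives $\psi(w_m)=e_m$. Hence

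$$\psi(x+v_m)=\psi(x+v)+e_m\quad\text{for all }x\text{ and }m.$$

Let $\varphi=\sigma\circ\psi$. Then $\varphi(x+S)$ contains a $k$-line for every $x$ and $k$. Apply lemma 2 and then lemma 1, each with $\varepsilon/2$. ■

The distance between two distributions will mean the largest difference between the probabilities that they give to an event. The next lemma is a familiar kind of consequence of Ramsey's theorem, and we include its proof for completeness.

**Lemma 4.** *For every $n\in N$ and $\gamma>0$, there are $\ell\in N$ and random integers $1\leq p_1<\cdots<p_n\leq\ell$ such that, for every $J\subseteq\{1,\ldots,n\}$, the distributions of $\{p_j:j\in J\}$ and $\{p_1,\ldots,p_{|J|}\}$ are within distance $\gamma$.*

**Proof:** Fix $\ell\geq n$. For a given distribution of $p$, the sum of these distances over $J$ is the maximum of the expectation of

$$\sum_J\Big[f_J(\{p_j:j\in J\})-f_J(\{p_1,\ldots,p_{|J|}\})\Big] \tag{6.5}$$

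over all families of $[0,1]$-valued functions $f_J$ on the $|J|$-element subsets of $\{1,\ldots,\ell\}$. By the minmax theorem, it suffices to find, for each family, one $p$ that makes (6.5) at most $\gamma$.

Divide $[0,1]$ into finitely many intervals of length at most $\gamma2^{-n}$. Color each set of size $i\leq n$ by listing the intervals that contain its values under the functions $f_J$ with $|J|=i$. The number of colors is bounded independently of $\ell$ and of the family. By Ramsey's theorem, if $\ell$ is large enough, there is an $n$-element set whose subsets of equal size have equal color. Take this set as $p$. ■

**Proof of proposition 3:** By lemma 1, we may assume that $T$ is a rejection test and that $P(A_P)\geq1-\varepsilon-\delta/4$ for all $P$. Let $\gamma_k=\delta2^{-k-2}$, so that $\sum_{k\geq1}\gamma_k=\delta/4$.

*Step 1: A random pattern that hides cancellations.* Since $g(n)/n\to0$, we can choose positive integers $n_k$ recursively so that

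$$g(n_1+\cdots+n_k)\leq\gamma_kn_k. \tag{6.6}$$

Take $\ell_k$ and $p^k$ from lemma 4, applied to $n_k$ and $\gamma_k$. Let $r_k$ be uniform on $\{1,\ldots,n_k\}$, and let all the $p^k$ and $r_k$ be independent. Let the *block* $w_k\in\{0,1\}^{\ell_k}$ have its 1s in positions $p^k_1,\ldots,p^k_{r_k}$. Denote its distribution by $\mu_k$, and let $\omega=w_1w_2\cdots$ be the concatenation of the blocks.

Given $F\subseteq\{1,\ldots,n_k\}$, obtain $w_k^F$ from $w_k$ by changing its $j$th 1 to 0 for every $j\in F$ with $j\leq r_k$. We claim that

$$\text{the distribution of }w_k^F\text{ is within }\gamma_k+|F|/n_k\text{ of }\mu_k. \tag{6.7}$$

Given $r_k=r$, lemma 4 shows that the set of positions of the remaining 1s is distributed within $\gamma_k$ of $\{p^k_1,\ldots,p^k_{r'}\}$, where $r'=|\{1,\ldots,r\}\setminus F|$. As $r$ runs from 1 to $n_k$, the number $r'$ takes each of the values $1,\ldots,n_k-|F|$. So its distribution is within $|F|/n_k$ of the distribution of $r_k$. This gives (6.7).

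*Step 2: The theories.* Given an infinite set $L=\{l_1<l_2<\cdots\}\subseteq N$ and $z\in\{0,1\}^\infty$, let $s(L,z)$ be the path with $a$ at the dates $l_j$ for which $z_j=1$, and $b$ elsewhere. This map is continuous. Let $P_L$ be the distribution of $s(L,\omega)$. It depends continuously on $L$.

A *$k$-string* is any element $u$ of $\prod_{i\leq k}\{0,1\}^{\ell_i}$. Define

$$\rho(L,u)=\Pr\big\{T\big(s(L,uw_{k+1}w_{k+2}\cdots),P_L\big)=0\big\}.$$

This function is Borel in $L$, because $T$ is Borel. It has three properties.

(a) $\rho(L,\emptyset)\leq\varepsilon+\delta/4$.

(b) For every $(k-1)$-string $u$, $\rho(L,u)=\sum_w\mu_k(w)\rho(L,uw)$.

(c) If $T(s(L,z),P_L)=0$, then $\rho(L,u)=1$ for every sufficiently long initial string $u$ of $z$.

The last property holds because rejection sets are open.

*Step 3: Dates that the test treats alike.* There is an infinite $M\subseteq N$ with the following property.

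(d) If two infinite sets $L,L'\subseteq M$ have the same first $e\geq0$ elements, and $u$ is a $k$-string with $1\leq k\leq e+1$, then $|\rho(L,u)-\rho(L',u)|\leq\gamma_k$.

To construct $M$, let $G$ be a finite set of dates. Say that an infinite set $M'$ of later dates *settles* $G$ if, for every $k$-string $u$ with $1\leq k\leq|G|+1$, the function $L\mapsto\rho(G\cup L,u)$ varies by at most $\gamma_k$ over the infinite subsets of $M'$. Only finitely many functions are involved. After dividing their ranges into short intervals, the Galvin–Prikry theorem shows that every infinite set has an infinite subset that settles $G$. Further infinite subsets also settle $G$.

Choose $M_0$ that settles $\emptyset$. Given $M_{n-1}$, let $m_n=\min M_{n-1}$. Choose an infinite $M_n\subseteq M_{n-1}\setminus\{m_n\}$ that settles every subset of $\{m_1,\ldots,m_n\}$. Then $M=\{m_1,m_2,\ldots\}$ satisfies (d), because $M\subseteq M_0$ and the elements of $M$ after $m_n$ belong to $M_n$.

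*Step 4: The list and the generator.* Let $c_k=\ell_1+\cdots+\ell_k$, with $c_0=0$. Put $\tau_0=0$, and choose $\tau_1<\tau_2<\cdots$ in $M$ so that at least $c_i$ elements of $M$ lie strictly between $\tau_{i-1}$ and $\tau_i$.

Bob draws $\omega$ and constructs $L(\omega)=\{l_1,l_2,\ldots\}$, starting from $l_0=0$. If the $j$th entry of $\omega$ is its $i$th 1, then $l_j=\tau_i$. If that entry is 0, then $l_j$ is the first element of $M$ after $l_{j-1}$.

Every block contains a 1, so fewer than $c_i$ zeros precede the $i$th 1. The dates assigned to these zeros therefore lie before $\tau_i$, and the sequence $(l_j)$ is strictly increasing. Its first $c_k$ terms depend only on $w_1,\ldots,w_k$. Let $\zeta$ be the distribution of $P_{L(\omega)}$.

*Step 5: The probability of rejection.* Fix $s_E\in K(\tau,g)$. Obtain $\omega'$ from $\omega$ by changing its $i$th 1 to 0 for every $i\in E$. For every realization of $\omega$,

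$$s(L(\omega),\omega')=s_E.$$

Let $u_k$ be the initial $k$-string of $\omega'$. Let $L_k$ consist of the first $c_k$ elements of $L(\omega)$ and all later elements of $M$, with $L_0=M$. The random variable $X_k=\rho(L_k,u_k)$ depends only on $w_1,\ldots,w_k$.

The sets $L_k$ and $L_{k-1}$ share their first $c_{k-1}\geq k-1$ elements. By (d),

$$X_k\leq\rho(L_{k-1},u_k)+\gamma_k.$$

Given $w_1,\ldots,w_{k-1}$, the last block of $u_k$ is $w_k^F$ for the fixed set

$$F=\{j\in\{1,\ldots,n_k\}:\ r_1+\cdots+r_{k-1}+j\in E\}.$$

By (6.6), $|F|\leq\gamma_kn_k$. It follows from (6.7) and (b) that

$$\mathbb E\,[X_k\mid w_1,\ldots,w_{k-1}]\leq X_{k-1}+3\gamma_k.$$

Together with (a), this gives $\mathbb E X_k\leq\varepsilon+\delta$ for every $k$.

Suppose that $T(s_E,P_{L(\omega)})=0$. By (c), $\rho(L(\omega),u_k)=1$ for all large $k$. By (d), $X_k\geq1-\gamma_k$ for these $k$. Fatou's lemma now yields

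$$\zeta\{P:T(s_E,P)=0\}\leq\liminf_k\mathbb E X_k\leq\varepsilon+\delta.$$

Neither $\tau$ nor $\zeta$ depends on $E$, so the proof is complete. ■

**Proof of proposition 4:** For part 2, take a dead end $a,b$ and apply proposition 3 with $g\equiv1$. Let $x$ have $a$ at the dates $\tau_i$ and $b$ elsewhere. Then $K_H(x)$ is an infinite subset of $K(\tau,g)$.

For part 1, we construct finitely many tests, of three kinds. Each satisfies (1.1) with an arbitrarily small $\varepsilon'>0$ in place of $\varepsilon$. Call an outcome *recurrent* in a path if it occurs there infinitely often.

*First kind.* Fix $a$ and $b\in H(a)$. Let $U_n$ be the set of paths in which $b$ is not recurrent but occurs at least once after period $n$. These Borel sets decrease to the empty set. Reject $P$ on $U_{n(P)}$, where $n(P)$ is the least $n$ with $P(U_n)\leq\varepsilon'$.

Suppose that $a$ is recurrent in $x$ and $b$ is not. Then $K_H(x)$ meets every $U_n$. On $U_n$, Bob passes with probability at most $\zeta\{P:n(P)>n\}$, which tends to zero. So the test discredits him on $K_H(x)$.

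*Second kind.* Fix $a$ and distinct $b,b'\in H(a)$. If $a$ is recurrent in $s$, let $z_i(s)$ be the parity of the number of occurrences of $b$ between the $(i-1)$th and the $i$th occurrence of $a$. For $i=1$, count from the beginning. On other paths, let $z(s)=0$. The map $z$ is Borel.

Suppose that $a$ is recurrent in $x$. Replacing its $i$th occurrence merges $z_i(x)$ and $z_{i+1}(x)$ into one entry. This entry is their sum if the replacement is $b'$, and their sum plus 1 if it is $b$. Thus $z(K_H(x))$ contains all contractions of $z(x)$. By lemmas 2 and 3, the test associated with $\varphi=\sigma'\circ z$ discredits Bob on $K_H(x)$.

*Third kind.* Fix a cycle of distinct outcomes $a_0,\ldots,a_{q-1}$, $q\geq2$, with $a_{j+1}\in H(a_j)$ for all $j\in\mathbb Z_q$. If outcomes from the cycle occur infinitely often in $s$, let $z(s)\in\mathbb Z_q^\infty$ list their indices in order of occurrence. On other paths, let $z(s)=0$.

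Suppose that some outcome of the cycle is recurrent in $x$. Then $z(K_H(x))$ contains $z(x)+e_t$ for all $t$. By lemmas 2 and 3, the test associated with $\varphi=\sigma\circ z$ discredits Bob on $K_H(x)$.

Let $T$ reject whenever one of these tests rejects. Choose $\varepsilon'$ so that their error probabilities sum to at most $\varepsilon/2$, and apply lemma 1 with $\varepsilon/2$ to obtain a rejection test.

It remains to check that every $x$ with infinite $K_H(x)$ is covered. Let $O'$ be the set of outcomes $a$ that are recurrent in $x$ and have $H(a)\neq\emptyset$. This set is nonempty. If no test of the first two kinds applies, each $a\in O'$ has exactly one replacement $b$, and $b$ is recurrent in $x$. Since $H$ has no dead end, $H(b)\neq\emptyset$, and so $b\in O'$. Replacement is therefore a map of the finite set $O'$ into itself with no fixed point. It has a cycle of length at least two, and a test of the third kind applies. ■
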